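# Fundamental Limits of Reinforcement Learning when Few Hidden Parameters Drive the Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large networked system often drifts because a few unobserved quantities, such as a channel quality or a traffic load, drift. We study undiscounted reinforcement learning (RL) in communicating Markov decision processes (MDPs) $M_t=F(\theta_t)$ with $S$ states, $A$ actions and diameter at most $D$. The parameter $\theta_t\in\mathbb R^d$ is hidden and has variation at most $V$ over $T$ steps. The map $F$ is unknown and may be nonlinear. We prove that, if $F$ is uniformly differentiable, the minimax dynamic regret is of order $(dDV)^{1/3}T^{2/3}$, up to a factor $\ln^{2/3}(SAD)$, throughout the range $T^{-1/2}\ll V\ll T$. The number of hidden parameters thus replaces the number of state-action pairs in the leading term. Differentiability cannot be dropped: for Lipschitz $F$, a factor $(SA)^{1/3}$ is unavoidable even when $d=1$.

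## I. Introduction

RL is used to schedule users, allocate power and control congestion in communication networks. The MDPs in these applications are large. They also change over time, but often for only a few reasons. A channel statistic or a service demand moves, and many rewards and transition probabilities move with it. The agent may observe neither these quantities nor the way they act on the system.

As in [1], [2], we call the unknown random response of the system *endogenous* uncertainty, and its evolution in time *exogenous* uncertainty. Existing tabular regret bounds multiply the two: a power of the size of the MDP times a power of the amount of drift. We ask whether this product is necessary when the drift has few causes.

For a fixed MDP, Jaksch *et al.* [3] proved regret bounds of order $\sqrt T$. Under a variation budget, Gajane *et al.* [4] obtained order $V^{1/3}T^{2/3}$ with coefficient $DS\sqrt A$, using knowledge of the local variation. Cheung *et al.* [2] and Wei and Luo [5] reduced the required prior knowledge. Li [1] sought a smaller coefficient through sparsity and reported $D\sqrt{\Gamma SA}$, where $\Gamma$ bounds the number of successor states. Mao *et al.* [6] showed that unstructured drift forces a factor $(SA)^{1/3}$.

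The size of the MDP can be avoided when a representation is given, as in non-stationary linear MDPs [7], [8] and in stationary MDPs with a known response to exogenous inputs [9]. Unknown linear representations have been studied for bandits. Qin *et al.* [10] assume diverse tasks. Duong *et al.* [11] remove that assumption for ellipsoidal action sets and known task boundaries. Khosravi and Huo [12] let the subspace change. These bandit works involve no states, so any action can be sampled at will.

Our contributions are the following.

- We propose audited subspace RL (AS-RL). For every unknown, uniformly differentiable $F$, its leading regret term is $O\big((dDV\ln^2(SAD))^{1/3}T^{2/3}\big)$, with no factor $\ln T$. It needs no features, resets, mixing or diversity assumption.
- We prove a lower bound $\Omega\big((dDV)^{1/3}T^{2/3}\big)$, which holds even for a known affine $F$. We also show that the leading term escapes polynomial growth in $SA$ exactly when the modulus of differentiability of the class vanishes at zero.
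- When $V\gg T^{1/4}\ln^6T$, we attain the same leading term without knowing $V$, $d$ or $D$.

The result is information-theoretic. AS-RL takes exponential time, and its lower-order terms have polynomial coefficients of very high degree.

Section II collects standard tools. Section III gives the problem and the algorithm, and Section IV the theorems. Sections V and VI discuss them. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Basic Facts on MDPs

Let $S,A\ge2$, $D\ge1$ and $K=SA$. An *array* $X$ assigns to each pair $z=(s,a)$ a row $X(z)=(X_r(z),X_p(z))\in\mathbb R\times\mathbb R^S$. We use the norm
$$\|X\|=\max_z\big(|X_r(z)|+D\|X_p(z)\|_1\big).$$
A *model* $M=(r,p)$ is an array with $r(z)\in[0,1]$ and each $p(z)$ a probability vector. Its diameter is the largest minimal expected travel time between two states.

For a function $f$ on states, write $\operatorname{sp}(f)=\max f-\min f$ and $\nabla_pf(z)=p(z)\cdot f-f(s)$. A *flow* of $p$ is a probability vector $q$ on pairs such that $q\cdot\nabla_pf=0$ for all $f$. Define
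$$\rho(p,u)=\max_{q\text{ flow of }p}q\cdot u,\qquad g=\rho(p,r),\qquad G(u)=\rho(p,r+u)-g .$$
Thus $G(u)$ is the increase in optimal gain caused by a bonus $u$. It is convex and nondecreasing, and $G(0)=0$. We write $\hat g,\hat G$ for the same quantities in a model $\hat M$.

**Proposition 1** ([13, Ch. 8–9], [14, Thm. 4]). *If $p$ has diameter at most $D'$ and $u\ge0$, there is a bias $h$ with $\max_a(u+\nabla_ph)(s,a)=\rho(p,u)$ for all $s$, and $\operatorname{sp}(h)\le D'\rho(p,u)$.*

Pairs attaining this maximum are *greedy* for $(p,u)$. We use four consequences of the definitions and of $|(p-p')\cdot f|\le\frac12\|p-p'\|_1\operatorname{sp}(f)$.

- **(P1)** If $D'\le2D$ and $\rho(p,u)\le2$ in Proposition 1, then $u\le\rho(p,u)+\operatorname{sp}(h)\le6D$.
- **(P2)** If $M$ has diameter at most $D$, $u\ge0$ and $\rho(p,r+u)\le2$, then $\rho(p',r'+u)\le\rho(p,r+u)+\|M-M'\|$ for every model $M'$. To see this, average the optimality inequality over a flow of $p'$.
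- **(P3)** If $p$ has diameter at most $D$ and $\|p'(z)-p(z)\|_1\le1/D$ at all states outside a target set, that set can be reached under $p'$ in expected time at most $2D$. Indeed, the optimal hitting time for $p$ still has drift at most $-1/2$.
- **(P4)** If the kernel at time $t$ is $p_t$, then $\mathbb E\sum_t\nabla_{p_t}f(z_t)\le\operatorname{sp}(f)$ between bounded stopping times, whenever $f$ is determined at the first of them.

### B. Useful Inequalities

**Proposition 2** (Bernstein form of [15, Thm. 3.4]). *Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $b^2$. With probability at least $1-2e^{-x}$, its norm never exceeds $b\sqrt{2x}+ax$.*

**Proposition 3** ([16, Thm. 2.2]). *Over $N$ rounds with losses in $[-b,b]$, suitably tuned exponential weights on a finite set $\mathcal U$ has mixture loss at most $b\sqrt{2N\ln|\mathcal U|}$ above the loss of every element of $\mathcal U$, for every loss sequence.*

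## III. Problem Formulation and AS-RL Solution

### A. Problem Formulation

Models $M_1,\dots,M_T$ of diameter at most $D$ are fixed in advance. At time $t$ the agent plays $z_t=(s_t,a_t)$. It receives a reward $\tilde r_t\in[0,1]$ with conditional mean $r_t(z_t)$ and moves to $s_{t+1}\sim p_t(z_t)$. Its *observation* is the row $(\tilde r_t,\mathbf e_{s_{t+1}})$, whose mean is $M_t(z_t)$. With the benchmark of [1], the expected regret is
$$\Delta=v^{*,T}(s_1)-\mathbb E\sum_{t=1}^Tr_t(z_t),$$
where $v^{*,T}$ is the optimal expected total reward of an agent that knows the entire sequence. The *variation* is $\sum_t\|M_{t+1}-M_t\|$. In the notation of [1], it is at most $V_r^T+DV_p^T$.

Let $\omega\ge0$ be nondecreasing. The class $\mathcal E(d,\omega)$ consists of the sequences $M_t=F(\theta_t)$ with $\theta_t\in\mathbb R^d$ and $\sum_t|\theta_{t+1}-\theta_t|\le V$, where $|\cdot|$ is the Euclidean norm. Here $F$ maps a subset of $\mathbb R^d$ to arrays and satisfies, for some linear maps $F'(\theta)$,
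$$\|F(\theta')-F(\theta)\|\le|\theta'-\theta|,$$
$$\|F(\theta')-F(\theta)-F'(\theta)(\theta'-\theta)\|\le|\theta'-\theta|\,\omega(|\theta'-\theta|).$$
The first condition fixes the units of $\theta$ and makes the variation at most $V$. The case $\omega(0+)=0$ is uniform differentiability, while $\omega\equiv1$ allows every 1-Lipschitz map. The agent knows $S,A,D,d,V,T$, but not $F$ or $\theta_t$. Let $\mathcal R(T,V)$ be the minimax regret over this class.

Our finite-time bounds need only a weaker property. A sequence is *$(d,k,\eta)$-flat* if time can be split into $k$ intervals, on each of which the models lie within $\eta$, in $\|\cdot\|$, of an affine space of dimension at most $d$. The intervals, the spaces, $k$ and $\eta$ are all unknown. We may assume $1\le d\le K(S+1)$.

### B. Audited Subspace Reinforcement Learning (AS-RL)

AS-RL restarts its model estimate every $\tau$ steps, and we call each such period a *phase*. A phase is too short to estimate all rows accurately. The agent therefore estimates them roughly, at negligible cost, and refines the estimate inside a candidate subspace. A few phases are used to test all candidates at once.

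Put $C_1=600$, $C_2=2400C_1$ and
$$W=\lceil C_0S^2AD\rceil,\qquad L=\ln W,\qquad \varepsilon=L\sqrt{dD/\tau}.$$
Here $C_0$ is a sufficiently large absolute constant. In the proofs, $C$ denotes absolute constants independent of $C_0$, and we use freely that $W$ exceeds any such constant. Note that $1\le\tau\varepsilon^2\le W^2$. If $\varepsilon>W^{-90}$, the agent acts arbitrarily. Otherwise set
$$J=W^{16},\quad \Lambda=W^{27}\varepsilon,\quad \lambda_a=W^{87}\varepsilon,\quad m_a=\lceil W^2/\Lambda^2\rceil,\quad \tau_a=W^2m_a .$$

**Warm-up.** Let $n_0=\lceil\varepsilon^{-1/2}\rceil$. If the current state has an action with fewer than $n_0$ samples, play it. Otherwise follow a policy that minimizes the expected time to reach such a state under the empirical rows. Each empirical row averages the first $n_0$ observations of its pair. The result is a model $\hat M_0$.

With $\pi_z(s')=\hat p_0(s'|z)+1/(SD)$ and positive weights $w$, define the Euclidean norms
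$$|x|_z^2=x_r^2+\sum_{s'}\frac{x_p(s')^2}{\pi_z(s')},\qquad \|X\|_w^2=\sum_zw(z)|X(z)|_z^2 .$$
Write $\operatorname{dist}_w$ for the associated distance. Cauchy–Schwarz gives
$$\frac{\|X\|}{2D}\le\max_z|X(z)|_z\le\sqrt S\,\|X\|.\tag{1}$$

**Collect$(\hat M,q,m,\lambda)$.** Here $q$ is a positive flow of $\hat p$. Count the first $\lceil mq(z)\rceil$ visits to each pair $z$. While the set $\mathcal Y$ of pairs with unfilled quotas is nonempty, play greedily for $(\hat p,\hat r+u)$, where
$$u(z)=\beta\,\mathbf 1\{z\in\mathcal Y\}/q(z)$$
and $\beta\ge0$ is chosen so that $\hat G(u)=\lambda$.

**Levels.** Choose $\varepsilon_0\in(W^{-3}/2,W^{-3}]$ so that $\varepsilon_0/\varepsilon$ is a power of two. For $\ell=1,2,\dots$, until $\varepsilon_\ell=\varepsilon$, put
$$\varepsilon_\ell=2^{-\ell}\varepsilon_0,\qquad R_\ell=\varepsilon_\ell/\varepsilon,\qquad m_\ell=C_2dDL\sqrt{R_\ell}/\varepsilon_\ell^2 .$$
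A level is *coarse* if $R_\ell\ge W^8$, and *fine* otherwise. Fine levels use an affine space $U$ of dimension at most $d$. Let $\Phi$ be a basis of its direction space, $\Phi_z$ its restriction to row $z$, and $I_z=\Phi_z^*\Phi_z$, with the adjoint taken in $|\cdot|_z$. Level $\ell$ has three steps.

1. Choose a flow $q$ of $\hat p_{\ell-1}$ that maximizes
$$q\cdot\hat r_{\ell-1}+\frac{\varepsilon_\ell}{K}\sum_z\ln q(z)+\frac{\varepsilon_\ell}{d}\ln\det\sum_zq(z)I_z .\tag{2}$$
Omit the last term at coarse levels, or if $U$ is a point.
2. Run $J$ rounds of Collect$(\hat M_{\ell-1},q,m_\ell/J,C_1\varepsilon_\ell)$. Let $n(z)=J\lceil m_\ell q(z)/J\rceil$, and let $\tilde M$ be the rowwise average of the counted observations.
3. If the level is fine and $\operatorname{dist}_n(\tilde M,U)\le2W$, project $\tilde M$ onto $U$ in $\|\cdot\|_n$. Then project each row onto the valid rows in $|\cdot|_z$ to obtain $\hat M_\ell$. In all other cases, set $\hat M_\ell=\tilde M$.

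If an estimate has diameter greater than $2D$, act arbitrarily for the rest of the phase.

The warm-up and the coarse levels form the *survey*. It is *completed* if it ends within the phase without this exception. Denote the input model, flow, precision and output model of its last level by $\hat M^\circ,q^\circ,\varepsilon_\circ,X^\circ$, and abbreviate $\|\cdot\|_\circ=\|\cdot\|_{q^\circ}$. Let $\mathcal I$ be the times after the survey, excluding the last $\tau_a$ steps of the phase. The unobserved *loss* of $U$ is
$$\mathcal L(U)=\sum_{t\in\mathcal I}\varphi_t(U),\qquad \varphi_t(U)=\min\{\operatorname{dist}_\circ(M_t,U),\Lambda\}^2 .$$
It is zero if the survey is not completed.

**Audit.** Run Collect$(\hat M^\circ,q^\circ,m_a,\lambda_a)$ three times, for at most $\tau_a$ steps in total, obtaining averages $X^0,X^1,X^2$. Set $\hat\varphi\equiv0$ if time runs out or if $\|X^i-X^0\|_\circ>4\Lambda$ for some $i$. Otherwise set
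$$\hat\varphi(U)=\begin{cases}\Lambda^2,&\operatorname{dist}_\circ(X^0,U)>3\Lambda,\\ \langle X^1-\Pi X^1,\;X^2-\Pi X^2\rangle_\circ,&\text{otherwise},\end{cases}$$
where $\Pi$ is the projection onto $U$ in $\|\cdot\|_\circ$. Always $|\hat\varphi|\le49\Lambda^2$.

**Candidates.** An *epoch* consists of $N_0=W^{234}$ phases. Its *anchor* is its first phase with a completed survey. Let $B=2^W$ and $\mathcal G=\{i/B:i\in\mathbb Z,\ |i|\le B^2\}$. Using the anchor's $X^\circ$ and $q^\circ$, let $\mathcal U$ consist of all spaces
$$X^\circ+\big(\varepsilon Y_0(z)/\sqrt{q^\circ(z)}\big)_z+\operatorname{span}(Y_1,\dots,Y_d),$$
where the arrays $Y_i$ have entries in $\mathcal G$. Then $\ln|\mathcal U|\le W^3$, independently of $T$.

> **Algorithm 1: AS-RL.** Restart exponential weights in each epoch. In each phase $j$:
>
> 1. Run the survey. When it is completed, draw $U_j\in\mathcal U$ from the current weights.
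> 2. With probability $1-W^{-36}$, use the times in $\mathcal I$ to run the fine levels with $U_j$ and then play greedily for the final estimate.
> 3. Otherwise, draw a uniform time in the phase. If it lies in $\mathcal I$, start an audit at that time.
> 4. At all other times after the survey, play greedily for $\hat M^\circ$.
> 5. Update the weights with $\hat{\mathcal L}_j=W^{36}\tau\hat\varphi$ if an audit took place, and with $\hat{\mathcal L}_j=0$ otherwise.
>
> Every procedure is interrupted when the phase ends.

## IV. Fundamental Limit of AS-RL

### A. Upper Regret Bound with a Given Restart Period

**Theorem 1.** *Let $\tau\le T$ and $\varepsilon\le W^{-90}$. On every $(d,k,\eta)$-flat sequence with variation at most $V$, AS-RL satisfies*
$$\Delta\le C(\varepsilon T+\tau V)+W^{132}\big(\sqrt{kT}+\eta T\big).$$
*This holds even if the benchmark starts in a different state from the agent.*

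*Proof.* Put $M_t=M_T$ for $t>T$. There are $N\le2T/\tau$ phases. Let $g_j$ be the gain of the first model of phase $j$, and $v_j$ the variation within that phase. The bias $h_j$ of this model has span at most $D$, so throughout the phase
$$r_t+\nabla_{p_t}h_j\le g_j+v_j .\tag{3}$$
By (P4), any policy earns at most $g_j+v_j$ per step, plus $D$ per phase, in expectation. Since $DN\le2\varepsilon T$, Lemma 5 gives
$$\Delta\le C(\varepsilon T+\tau V)+CW^{13}\varepsilon\tau\sum_j\mathbb P\big(\mathcal L_j(U_j)>W^{-9}\big).\tag{4}$$

Call an epoch *regular* if all its $N_0$ phases lie in one of the $k$ intervals. At most $k$ epochs are irregular. They contain at most $\min(N,kN_0)\le\sqrt{NkN_0}$ phases, so they contribute at most $CW^{131}\sqrt{kT}$ to (4).

Consider a regular epoch with variation $V_e$. Since $|\hat{\mathcal L}_j|\le W^{93}$, Proposition 3 bounds the regret of exponential weights by $N_0W^{-22}$. Lemma 7 supplies a candidate $U^*$ determined at the end of the anchor's survey. Apply the lower bound of Lemma 6 to the mixture and its upper bound to $U^*$. This yields
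$$\begin{aligned}\sum_j\mathbb E\mathcal L_j(U_j)&\le49\sum_j\mathbb E\mathcal L_j(U^*)+CW^{-22}(N_0+V_e/\varepsilon)\\&\le49N_0W^{30}\eta/\varepsilon+CW^{-22}(N_0+V_e/\varepsilon).\end{aligned}$$
By Markov's inequality, the epoch contributes at most $C(N_0\tau\varepsilon+\tau V_e)+CW^{52}N_0\tau\eta$ to (4). Summing over epochs completes the proof. ∎

### B. Upper Regret Bound with Variation-Aware Restarts

**Theorem 2.** *With $\tau=\min\{T,\lceil(dDL^2)^{1/3}(T/V)^{2/3}\rceil\}$, for all $T$ and every $(d,k,\eta)$-flat sequence with variation at most $V$,*
$$\Delta\le C(dDL^2V)^{1/3}T^{2/3}+W^{272}\big(\sqrt{kT}+\eta T+V\big).$$

*Proof.* Write $\alpha=dDL^2\le W^2$. Then
$$\varepsilon T\le\sqrt{\alpha T}+(\alpha V)^{1/3}T^{2/3},\qquad \tau V\le(\alpha V)^{1/3}T^{2/3}+V .$$
If $\varepsilon\le W^{-90}$, apply Theorem 1. Otherwise use $\Delta\le T$. When $\tau=T$, we have $T=\alpha/\varepsilon^2\le W^{182}$, so $T\le W^{91}\sqrt T$. When $\tau<T$, we have $\varepsilon^3\le\alpha V/T$, so $T\le W^{272}V$. ∎

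### C. The Minimax Regret

Fix $S,A,D,d,\omega$. Limits below are taken along any sequence with
$$V\sqrt T\to\infty,\qquad V/T\to0.\tag{5}$$
This is exactly the range in which $\sqrt T\ll V^{1/3}T^{2/3}\ll T$.

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $S\ge4$, $A\ge3$, $D\ge6\log_2S$ and $1\le d\le SA/24$.*

*(a) If $\omega(0+)=0$, then*
$$c\,(dD)^{1/3}\le\liminf\frac{\mathcal R(T,V)}{V^{1/3}T^{2/3}}\le\limsup\frac{\mathcal R(T,V)}{V^{1/3}T^{2/3}}\le c'\big(dD\ln^2(SAD)\big)^{1/3}.$$
*AS-RL attains the upper bound without knowing $\omega$, and without the above restrictions on $S,A,D,d$.*

*(b) If $\omega_0=\min\{\omega(0+),1\}>0$, then, even for $d=1$,*
$$\liminf\frac{\mathcal R(T,V)}{V^{1/3}T^{2/3}}\ge c\,(\omega_0SAD)^{1/3}.$$

*Proof.* (a) Put $\nu=(V/T)^{1/3}$ and fix $b>0$. Start a new interval whenever $\theta_t$ is farther than $b\nu$ from the first parameter of the current interval. Take the tangent space of $F$ at the start of each interval. The sequence is then $(d,k,\eta)$-flat with
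$$k\le1+V/(b\nu),\qquad \eta=b\nu\,\omega(b\nu).$$
The second term of Theorem 2, divided by $\nu T=V^{1/3}T^{2/3}$, is at most
$$W^{272}\Big((V\sqrt T)^{-1/3}+b^{-1/2}+b\,\omega(b\nu)+\nu^2\Big).$$
Take the limit (5), and then let $b\to\infty$. Since $L=O(\ln(SAD))$, the upper bound follows. The lower bound is Lemma 8.

(b) Apply Lemma 8 with dimension $\lfloor SA/24\rfloor\ge SA/48$ and budget $\omega_0V$. Join the successive models of its sequence by segments. Let $F$ traverse this polygon at speed $\omega_0$ as a function of one real parameter. The parameter has variation at most $V$, and $F$ satisfies both defining conditions with $F'=0$. So the sequence belongs to $\mathcal E(1,\omega)$. ∎

**Corollary 1.** *If in addition $V/(T^{1/4}\ln^6T)\to\infty$, an agent knowing only $S,A,T$ attains the upper bound of Theorem 3(a), with a larger absolute constant.*

*Proof.* We use the bandit-over-RL device of [2]. Split time into blocks of length $\lfloor\sqrt T\rfloor$, at a cost of at most $\sqrt T$ for the remainder. An arm is a triple $(\tau,d',D')$ of powers of two not exceeding this length, with $d'$ capped at $K(S+1)$. It runs AS-RL from scratch for one block.

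Exp3 has pseudo-regret at most $\sqrt{2nk'\ln k'}$ for $n$ rounds, $k'$ arms and possibly adaptive rewards in $[0,1]$ [17, Thm. 3.1]. Using it to select arms therefore costs $O(T^{3/4}\ln^2T)$.

Eventually some arm has all three parameters between their correct values and twice those values. Summing Theorem 1 over blocks for this arm gives the same bound with $k$ replaced by $k+2\sqrt T$. All additional terms are $o(V^{1/3}T^{2/3})$, so the proof of Theorem 3(a) applies. ∎

## V. Discussions

Write $V'=V_r^T+V_p^T$, so that the variation is at most $DV'$. Up to logarithms, the coefficients of $V'^{1/3}T^{2/3}$ compare as follows.

| Result | Structure | Coefficient |
|---|---|---|
| Upper bound [4] | none | $DS\sqrt A$ |
| Upper bound reported in [1] | sparse transitions | $D\sqrt{\Gamma SA}$ |
| Lower bound [6] | none | $D^{2/3}(SA)^{1/3}$ |
| Theorem 2 and Lemma 8 | unknown, dimension $d$ | $D^{2/3}d^{1/3}$ |

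The quantity $\sum_{s,a}\Gamma(s,a)$ in [1] has a geometric meaning. If $\Gamma(s,a)$ counts all states that can ever follow $(s,a)$, this sum is the dimension of the affine space of models with those supports. Sparsity is thus a special case of flatness. In that case Theorem 2 lowers the leading coefficient from $D(\sum\Gamma)^{1/2}$ to $D^{2/3}(\sum\Gamma)^{1/3}$. Sparsity alone cannot remove $SA$, since the instances of Lemma 8 have $\Gamma=2$.

The closest method is that of Duong *et al.* [11], from which we take occasional exploration combined with exponential weights over a net of subspaces. Their exploration estimates a whole task to the precision at which candidates are judged. A phase is too short for this here, so our audits must detect errors far below their own noise.

Several other ingredients are known. Products of separate noisy estimates are used for subspace learning in [18]. Objective (2) adapts optimal design [19] and the log-determinant barrier of [20] to flows. Lemma 2 uses the total-variance argument familiar from [21]. Lemma 8 adapts the constructions of [3], [6].

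## VI. Conclusion

When a few hidden parameters drive an MDP through an unknown, uniformly differentiable map, their number determines the leading cost of drift. Polynomial dependence on the number of states and actions is confined to lower-order terms. We have not closed the gap of $\ln^{2/3}(SAD)$, obtained a polynomial-time algorithm or moderate lower-order coefficients, or adapted to unknown $V$ below $T^{1/4}$.

## Appendix

In Sections A–C we fix a phase and condition on the history before it. Let $M=(r,p)$ be its first model and $v$ its variation. The symbols $g,G$ refer to $M$, and $\nabla=\nabla_p$.

### A. Relationship between the True and Estimated MDPs

**Lemma 1.** *Let the input model $\hat M$ have diameter at most $2D$.*

*(a) Objective (2) has a positive maximizer $q$. Define*
$$\sigma(z)=\frac{\varepsilon_\ell}{Kq(z)}+\frac{\varepsilon_\ell}{d}\operatorname{tr}\Big(I_z\big(\textstyle\sum_{z'}q(z')I_{z'}\big)^{-1}\Big),$$
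*omitting the last term when it is omitted in (2). Then $q\cdot\hat r\ge\hat g-2\varepsilon_\ell$, $\hat G(\sigma)\le2\varepsilon_\ell$ and $\sigma\le6D$.*

*(b) If $q\cdot\hat r\ge\hat g-\lambda$ and $\lambda\le1$, then Collect uses at most $K$ bonuses, and $\sum_tu(z_t)\le2\lambda mL+6DK$ on every path.*

*Proof.* (a) The uniform policy has a positive flow, and the objective tends to $-\infty$ as any coordinate tends to zero. So a positive maximizer exists. First-order optimality gives, for every flow $q'$,
$$q'\cdot(\hat r+\sigma)\le q\cdot(\hat r+\sigma)\le q\cdot\hat r+2\varepsilon_\ell .$$
The first two claims follow, and (P1) gives the third.

(b) We have $\hat G(u)\ge\beta|\mathcal Y|-\lambda$. Hence a suitable $\beta$ exists by continuity, and $\beta\le2\lambda/|\mathcal Y|$. Also $u\le6D$ by (P1). Order the pairs by completion time, with unfinished pairs last. The $i$th pair earns a bonus at most $mq(z)+1$ times, always while $|\mathcal Y|\ge K-i+1$. Its total is at most $2\lambda m/(K-i+1)+6D$. Sum over $i$. ∎

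For $v\le\delta\le1/4$, call a model $\hat M$ *$\delta$-accurate* if there is a model $\bar M$ such that, with $e(z)=|\hat M(z)-\bar M(z)|_z$,
$$\|\bar M-M\|\le\delta,\qquad e\le\frac1{8D},\qquad G(De^2/\delta)\le\delta .$$
The last condition permits large errors at pairs that are expensive to visit. Accuracy is preserved when $\delta$ increases. By (1) and (P3), it implies $\|\hat M-M\|\le1/2$ and diameter at most $2D$.

**Lemma 2.** *Suppose $\|\hat M_0-M\|\le1$, $\hat M$ is $\delta$-accurate, and $u\ge0$.*

*(a) If $\hat G(u)\le1$, then $G(u/2)\le\hat G(u)+C_1\delta$.*

*(b) If $G(u)\le1$, then $q\cdot u\le G(u)+C_1\delta$ for every flow $q$ of $\hat p$ with $q\cdot\hat r\ge\hat g-\delta$.*

*(c) If $\hat G(u)=\lambda\le1$, there is $\psi$ with $\operatorname{sp}(\psi)\le32D$ such that, at all times $t$ of the phase and all pairs greedy for $(\hat p,\hat r+u)$,*
$$g-r_t\le2u+C_1\delta-2\lambda+\nabla_{p_t}\psi .$$

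*Proof.* Put $b=De^2/(4\delta)$, so that $G(4b)\le\delta$. First take any $u\ge0$ with $\hat\rho:=\hat g+\hat G(u)\le3$. Let $h\in[0,6D]^S$ be a bias for $(\hat p,\hat r+u)$. We bound the error $\mathrm{err}=(r-\hat r)+(p-\hat p)\cdot h$ at each pair.

The part due to $M-\bar M$ is at most $3\delta$. For the other part, note that
$$\sum_{s'}\pi_z(s')\big(h(s')-p\cdot h\big)^2\le\operatorname{Var}_p(h)+72D .$$
Cauchy–Schwarz and the arithmetic-geometric mean inequality give
$$|\mathrm{err}|\le3\delta+e\sqrt{\operatorname{Var}_p(h)+73D}\le b+76\delta+\frac\delta D\operatorname{Var}_p(h).$$
Let $\bar h=6D-h$. At every pair, $\bar h(s)-p\cdot\bar h=\nabla h\le\hat\rho+3/2\le5$. Therefore
$$\operatorname{Var}_p(h)=\nabla(\bar h^2)+\bar h(s)^2-(p\cdot\bar h)^2\le\nabla(\bar h^2)+60D .$$
With $f=\delta\bar h^2/D\in[0,9D]^S$, we obtain $|\mathrm{err}|\le b+136\delta+\nabla f$. It follows that
$$r+u-b+\nabla(h-f)\le\hat\rho+136\delta\quad\text{at all pairs},$$
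$$r+u+b+\nabla(h+f)\ge\hat\rho-136\delta\quad\text{at greedy pairs}.\tag{6}$$
Average the first inequality over any flow of $p$. Average (6) over a stationary flow, under $p$, of a greedy policy. This gives
$$g+G(u-b)-136\delta\le\hat g+\hat G(u)\le g+G(u+b)+136\delta .\tag{7}$$
Taking $u=0$ and using $G(-b)\ge-G(b)\ge-\delta$ yields $|\hat g-g|\le137\delta$.

(a) By convexity and (7), $2G(u/2)\le G(u-b)+G(b)\le\hat G(u)+274\delta$.

(b) By (P2), $\rho(\hat p,\hat r+u)\le3$, so (7) applies to $u/2$. Thus
$$q\cdot u\le2\hat G(u/2)+2\delta\le2G(u/2+b)+548\delta\le G(u)+549\delta .$$

(c) Proposition 1 gives $h'$ of span at most $2D$ with $r+2b+\nabla h'\le g+\delta$. Subtract this inequality from twice (6), and put $\psi=2h+2f-h'$. At greedy pairs,
$$r+2u+\nabla\psi\ge g+2\lambda-547\delta .$$
Replacing $M$ by $M_t$ changes the left side by at most $16v\le16\delta$. ∎

### B. Regret within a Phase

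Let $\xi_t$ be the observation at time $t$ minus $M_t(z_t)$. Then $|\xi_t|_{z_t}^2\le3SD$.

For a sampling procedure with quotas $n(z)$, let $\xi(z)$ be the sum of the counted $\xi_t$ at $z$, divided by $n(z)$. This is defined even if sampling is interrupted. In $\|\cdot\|_n$, the squared increments of $\xi$ sum to at most $3SDK\le W$. By Proposition 2, the variable $\Xi=\|\xi\|_n^2/W$ satisfies
$$\mathbb P(\Xi>9x^2)\le2e^{-x}\qquad(x\ge1),\tag{8}$$
conditionally on the start of the procedure. Each fixed moment of $\Xi$ is thus bounded by an absolute constant.

Say that the warm-up *fails* if the averaged noise of some finished row has an entry exceeding $W^{-4}$ in absolute value. By Proposition 2, this has probability at most $2W\exp(-n_0W^{-8}/8)\le\varepsilon$. Without failure, all finished rows are within $v+\varepsilon_0/2$ of those of $M$.

For a completed level $\ell$, let $\kappa_\ell$ be the least $\kappa$ for which some model $\bar M$ satisfies
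$$\|\bar M-M\|\le v,\qquad D|\hat M_\ell(z)-\bar M(z)|_z^2\le\kappa\,\sigma(z)\quad\text{for all }z,$$
where $\sigma$ comes from that level's design. Put $x_\ell=W^2\kappa_\ell$ if the level is completed and $8C_1\kappa_\ell>\varepsilon_\ell$, and $x_\ell=0$ otherwise. Define
$$y_0=2v+\mathbf 1\{\text{warm-up fails}\},\qquad y_\ell=\max(y_{\ell-1},x_\ell),\qquad\delta_\ell=\max(\varepsilon_\ell,y_\ell).$$
Let $y_\circ$ and $y_\infty$ be the values of $y_\ell$ at the last coarse level and the last level. Put $\delta_\circ=\max(2\varepsilon_\circ,y_\circ)$ and $\sigma^\circ=\varepsilon_\circ/(Kq^\circ)$.

**Lemma 3.** *If $\hat M_\ell$ is produced and $y_\ell\le1/4$, then $\hat M_\ell$ is $\delta_\ell$-accurate. If the survey is completed and $\delta_\circ\le1/4$, then $\hat M^\circ$ is $\delta_\circ$-accurate and*
$$G(\sigma^\circ/2)\le2C_1\delta_\circ .\tag{9}$$

*Proof.* For $\ell=0$, take $\bar M=\hat M_0$. Suppose the claim holds at $\ell-1$. Lemmas 1(a) and 2(a) give $G(\sigma/2)\le2C_1\delta_{\ell-1}$, which also proves (9).

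Take the model $\bar M$ that defines $\kappa_\ell$. We have $\kappa_\ell\le W^{-2}$, so $e^2\le6\kappa_\ell\le1/(64D^2)$. Also $8C_1\kappa_\ell\le\delta_\ell$. Convexity gives
$$G(De^2/\delta_\ell)\le G\Big(\frac{\sigma}{8C_1}\Big)\le\frac{G(\sigma/2)}{4C_1}\le\frac{\delta_{\ell-1}}2\le\delta_\ell .\qquad∎$$

**Lemma 4.** *Let $U$ be the candidate drawn in the phase, and put $\bar\varepsilon=W^{13}\varepsilon$. Then*
$$\mathbb Ey_\circ\le2v+C\varepsilon,\qquad \mathbb Ey_\infty\le2v+C\varepsilon+\bar\varepsilon\,\mathbb P\big(\mathcal L(U)>W^{-9}\big).$$

*Proof.* At every level, $n\ge m_\ell q$ and $\sigma\ge\varepsilon_\ell/(Kq)$, so
$$\frac D{n(z)}\le\frac{K\varepsilon_\ell}{C_2dL\sqrt{R_\ell}}\,\sigma(z).\tag{10}$$
At a completed level, $\tilde M-\xi$ is a rowwise average of true models. It is therefore a model within $v$ of $M$.

*Coarse levels.* With $\bar M=\tilde M-\xi$, (10) gives $\kappa_\ell\le KW\Xi\varepsilon_\ell/\sqrt{R_\ell}$. Since $R_\ell\ge W^8$,
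$$x_\ell\le\varepsilon_\ell\,\Xi\,\mathbf 1\{\Xi>R_\ell^{1/4}\},\qquad \mathbb Ex_\ell\le\varepsilon_\ell\,\mathbb E\Xi^9/R_\ell^2\le C\varepsilon/R_\ell .$$
Summing proves the first claim.

*Fine levels, arbitrary $U$.* Projection onto valid rows does not increase the distance to a model. The test in step 3 therefore ensures
$$\|\hat M_\ell-(\tilde M-\xi)\|_n\le2W+\|\xi\|_n .$$
By (10), $x_\ell\le W^{12}\max(W,\Xi)\,\varepsilon$. Thus $x_\ell\le\bar\varepsilon$ when $\Xi\le W$, and $\mathbb E[x_\ell\mathbf 1\{\Xi>W\}]\le C\varepsilon/W$. There are at most $W$ fine levels.

*Fine levels, small loss.* We claim that, outside an event of probability at most $2KW^{-16}$,
$$y_{\ell-1}<\bar\varepsilon,\quad\Xi\le W,\quad\mathcal L(U)\le W^{-9}\quad\Longrightarrow\quad x_\ell=0.\tag{11}$$
Assume the three conditions, and assume that the level is completed.

First compare the weights. Since $\sigma\le6D$, we have $m_\ell q(z)\ge1/(6K\varepsilon_\ell)\ge J$, so $n\le2m_\ell q$. Both $\hat M^\circ$ and $\hat M_{\ell-1}$ are $\bar\varepsilon$-accurate. By (9) and Lemma 2(b), $q\cdot\sigma^\circ\le6C_1\bar\varepsilon$. Hence
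$$n(z)\le12C_1KW^5m_\ell q^\circ(z)\le W^6m_\ell q^\circ(z).\tag{12}$$

Next, $|\mathcal I|\ge m_\ell\ge\varepsilon_\ell^{-2}$, so some $t\in\mathcal I$ has $\operatorname{dist}_\circ(M_t,U)\le\varepsilon_\ell$. By (1), this distance varies by at most $\sqrt S\,\bar\varepsilon$ in the phase. The truncation at $\Lambda$ in $\mathcal L(U)$ is therefore inactive.

In round $i$, choose a time $t_i$ minimizing this distance, and put $\bar M=J^{-1}\sum_iM_{t_i}$. Each round lasts at least $m_\ell/J$ steps. Convexity and (12) give
$$\operatorname{dist}_n(\bar M,U)^2\le W^6\mathcal L(U)\le W^{-3}.$$
Every round contributes the same number of samples to a given row. Consequently $\tilde M=\bar M+\zeta+\xi$ with $\|\zeta\|\le v/J$, because the variations of the rounds sum to at most $v$. As $m_\ell\le W^2/\varepsilon^2$,
$$\|\zeta\|_n^2\le2m_\ell S(\bar\varepsilon/J)^2\le W^{-3}.$$
Since $\|\xi\|_n\le W$, the test in step 3 is passed. Let $\Pi$ be the projection onto $U$ in $\|\cdot\|_n$, with linear part $\Pi_0$. Then
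$$\|\Pi\tilde M-\bar M-\Pi_0\xi\|_n\le2W^{-3/2}\le1/W.\tag{13}$$

It remains to bound the projected noise, which vanishes if $U$ is a point. Put $\Sigma=\sum_zn(z)I_z$ and $l_z=\operatorname{tr}(I_z\Sigma^{-1})$. Summing over counted times,
$$(\Pi_0\xi)(z)=\sum_t\Phi_z\Sigma^{-1}\Phi_{z_t}^*\xi_t .$$
The condition $y_{\ell-1}<\bar\varepsilon$ is determined when the level starts. It implies $\|M_t-\hat M_0\|\le1/S$, and hence $p_t(z)\le\pi_z$ coordinatewise. Therefore the conditional covariance of $\xi_t$ is at most twice the identity in $|\cdot|_{z_t}$.

The conditional second moments of the displayed martingale thus sum to at most
$$2\sum_{z'}n(z')\operatorname{tr}(I_z\Sigma^{-1}I_{z'}\Sigma^{-1})=2l_z .$$
Its squared increments are at most $3SD\,l_z/J$, because $I_{z'}\preceq\Sigma/J$. These bounds hold whether or not the level is completed. Proposition 2 with $x=16L$ shows that, except with probability $2KW^{-16}$, for all $z$,
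$$|(\Pi_0\xi)(z)|_z^2\le144L\,l_z\le\frac{144Ld\,\sigma(z)}{\varepsilon_\ell m_\ell}.$$
Together with (10) and (13), this gives
$$\kappa_\ell\le\frac{\varepsilon_\ell}{C_2dL}\Big(\frac{2K}{W^2}+288dL\Big)\le\frac{\varepsilon_\ell}{8C_1},$$
which proves (11).

Finally, suppose $y_\infty>y_\circ$, and consider the first level attaining $y_\infty$. Either $\Xi>W$ there, or $y_{\ell-1}<x_\ell\le\bar\varepsilon$. In the latter case, (11) forces $\mathcal L(U)>W^{-9}$ or an exceptional event. The exceptional events contribute at most $\bar\varepsilon\cdot2KW^{-15}\le\varepsilon$ in expectation. This proves the second claim. ∎

**Lemma 5.** *Over any initial part of the phase,*
$$\mathbb E\sum_t\big(g-r_t(z_t)\big)\le C\tau\Big(\varepsilon+v+W^{13}\varepsilon\,\mathbb P\big(\mathcal L(U)>W^{-9}\big)\Big).$$

*Proof.* We may assume $v\le1/8$. Before a warm-up failure, the empirical hitting times are at most $2D$ by (P3). They have drift at most $-1/2$ under $p_t$, since finished rows are within $1/2$ of those of $M_t$. Each trip therefore takes at most $4D$ steps in expectation. The warm-up costs at most $5DKn_0+\varepsilon\tau\le2\varepsilon\tau$.

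Divide the remaining time into segments with a fixed estimate and bonus. There are at most $KJ\log_2(1/\varepsilon)+3K+3$ of them. If the current $y_\ell$ exceeds $1/4$, charge $1\le4y_\infty$ per step. By Lemma 3, this covers all arbitrary play. On other segments, use Lemma 2(c) and (P4). The terms $32D$ per segment and $12DK$ per call of Collect total at most $1/\varepsilon\le\varepsilon\tau$. The remaining costs are as follows.

- At level $\ell$, $C_1\delta_{\ell-1}-2C_1\varepsilon_\ell\le C_1y_\infty$. By Lemma 1(b), the bonuses of all levels cost at most $\sum_\ell4C_1\varepsilon_\ell m_\ell L\le C\varepsilon\tau\sum_\ell R_\ell^{-1/2}\le C\varepsilon\tau$.
- Greedy play for the final estimate costs at most $C_1(\varepsilon+y_\infty)$ per step.
- Play based on $\hat M^\circ$ costs at most $C_1(4W^8\varepsilon+y_\infty)$ per step, apart from bonuses. Its expected duration is at most $\tau_a+W^{-36}\tau\le2W^{-36}\tau$.
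- Audit bonuses cost at most $12\lambda_am_aL\le W^{36}/\varepsilon$, and are incurred with probability at most $W^{-36}$.

The total is at most $C\tau(\varepsilon+\mathbb Ey_\infty)$. Apply Lemma 4. ∎

### C. Accuracy of the Audits

**Lemma 6.** *Let $\mathbb E_\circ$ denote expectation given the history at the end of a completed survey, and put $\chi=3W^{-22}(1+y_\circ/\varepsilon)$. For every $U\in\mathcal U$,*
$$\mathcal L(U)-\chi\le\mathbb E_\circ\hat{\mathcal L}(U)\le49\mathcal L(U)+\chi .$$
*Moreover, $\mathbb E\chi\le CW^{-22}(1+v/\varepsilon)$.*

*Proof.* The last claim follows from Lemma 4. For the first, note that
$$\mathbb E_\circ\hat{\mathcal L}(U)=\sum_{t\in\mathcal I}\mathbb E_\circ[\hat\varphi(U)\mid\text{an audit starts at }t].$$
If $(C_1+1)\delta_\circ>\lambda_a$, then $y_\circ\ge W^{86}\varepsilon$. In that case $\chi\ge50\tau\Lambda^2$ and the claim is immediate. So assume $(C_1+1)\delta_\circ\le\lambda_a$, and condition on an audit starting at $t$.

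*The audit finishes.* Lemma 2(c) and (3) give $\lambda_a\le2u+\nabla_{p_{t'}}\psi'$ at every step $t'$ of the audit, where $\operatorname{sp}(\psi')\le33D$ on each segment. By Lemma 1(b) and (P4), from any history the expected remaining duration is at most
$$12m_aL+135DK/\lambda_a\le Wm_a/2 .$$
Apply Markov's inequality to $W$ successive stretches of length $Wm_a$. The audit runs out of time with probability at most $2^{-W}$.

Let $\xi^0,\xi^1,\xi^2$ be the three noise arrays, so that $\|\xi^i\|_\circ^2\le\Xi_i\Lambda^2/W$. Let $E$ be the event that the audit finishes and all $\|\xi^i\|_\circ\le\Lambda$. By (8), $\mathbb P(E^c)\le7e^{-\sqrt W/3}$.

*The estimate has small bias.* Let $\gamma_t$ be $\sqrt S$ times the variation in the $\tau_a$ steps starting at $t$. We show that
$$\varphi_t-b_t\le\mathbb E\hat\varphi\le49\varphi_t+b_t,\qquad b_t=50\Lambda\gamma_t+C\Lambda^2e^{-\sqrt W/6}.\tag{14}$$
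This is immediate if $\gamma_t>\Lambda$. Otherwise, on $E$,
$$X^i=M_t+\xi^i+\zeta^i,\qquad\|\zeta^i\|_\circ\le\gamma_t .$$
Each $X^i$ is then within $2\Lambda$ of $M_t$, so the audit is not discarded. Let $Q=M_t-\Pi M_t$, and let $P$ be the linear part of $X\mapsto X-\Pi X$.

If $\|Q\|_\circ>5\Lambda$, then $\hat\varphi=\Lambda^2=\varphi_t$ on $E$, and (14) follows.

If $\|Q\|_\circ\le5\Lambda$, let $E_0$ be the event that the first call finishes with $\operatorname{dist}_\circ(X^0,U)\le3\Lambda$. Define
$$\tilde\varphi=\Lambda^2\mathbf 1_{E_0^c}+\mathbf 1_{E_0}\langle Q+P\xi^1,\,Q+P\xi^2\rangle_\circ .$$
Each $\xi^i$ has mean zero given the history before its call, by optional stopping. Hence
$$\mathbb E\tilde\varphi=\Lambda^2\mathbb P(E_0^c)+\|Q\|_\circ^2\,\mathbb P(E_0)\ge\varphi_t .$$
On $E$ we have $|\hat\varphi-\tilde\varphi|\le13\Lambda\gamma_t$. Off $E$, Cauchy–Schwarz and (8) bound the expected difference by $C\Lambda^2\sqrt{\mathbb P(E^c)}$. This proves the lower bound in (14). If $\|Q\|_\circ\le\Lambda$, then $E\subseteq E_0$ and the same calculation gives the upper bound. If $\|Q\|_\circ>\Lambda$, the upper bound follows from $\hat\varphi\le49\Lambda^2$.

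Finally, $\sum_{t\in\mathcal I}\gamma_t\le\sqrt S\,\tau_av$, $\tau_a\le2W^4/\Lambda^2$ and $\tau\Lambda^2\le W^{56}$. Therefore
$$\sum_{t\in\mathcal I}b_t\le100\sqrt S\,W^{-23}v/\varepsilon+CW^{56}e^{-\sqrt W/6}\le\chi .\qquad∎$$

### D. Existence of a Good Candidate

**Lemma 7.** *In a regular epoch with variation $V_e$, there is a candidate $U^*$, determined at the end of the anchor's survey, such that*
$$\sum_j\mathbb E\mathcal L_j(U^*)\le N_0W^{30}\eta/\varepsilon+W^{-22}(N_0+V_e/\varepsilon).$$

*Proof.* Only phases with completed surveys have nonzero loss. For such a phase $j$, let $M^{(j)}$ be its first model. Put
$$\alpha_j=\|X_j^\circ-M^{(j)}\|_{\circ,j},\qquad \Theta=V_e+\sum_j(\delta_{\circ,j}+\alpha_j).$$
By (1) and the definition of $\Xi$, $\alpha_j\le\sqrt S\,v_j+\varepsilon_\circ\sqrt{W\Xi}$. Lemma 4 then gives $\mathbb E\Theta\le W^{10}(N_0\varepsilon+V_e)$.

Let $i$ be the anchor, let $j\ge i$, and put $\delta=\delta_{\circ,i}+\delta_{\circ,j}+V_e\le2\Theta$. If $2C_1\delta\le1$, then (9) and (P2) give $G_j(\sigma_i^\circ/2)\le2C_1\delta$. Lemma 2(b) in phase $j$ then gives $q_j^\circ\cdot\sigma_i^\circ\le6C_1\delta$. If $2C_1\delta>1$, then $\sigma_i^\circ\le6D\le12C_1D\delta$. In both cases,
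$$\sum_z\frac{q_j^\circ(z)}{q_i^\circ(z)}\le\frac{12C_1DK\delta}{\varepsilon_\circ}\le\frac\delta\varepsilon .\tag{15}$$

Suppose $\alpha_i\le B\varepsilon/2$. We can choose the base point of $U^*$ so that its entries in row $z$ are within $\varepsilon/(B\sqrt{q_i^\circ(z)})$ of those of $M^{(i)}$. By (15), its distance from $M^{(i)}$ in $\|\cdot\|_{\circ,j}$ is at most $\sqrt W\delta/B$.

For the directions of $U^*$, take a basis of the true direction space that is orthonormal in the standard inner product, and round it to $\mathcal G$. For each $t$ in the epoch, $M_t-M^{(i)}$ is within $2\eta$, in $\|\cdot\|$, of a vector in the true direction space. The coefficients of that vector are at most $\sqrt K(V_e+2\eta)$. Rounding the basis moves it by at most $W^2(V_e+2\eta)/B$ in $\|\cdot\|_{\circ,j}$. Altogether,
$$\operatorname{dist}_{\circ,j}(M_t,U^*)\le2W^2\delta/B+W\eta .$$
Since $\min(x,\Lambda)^2\le\Lambda x$ and $\tau\Lambda\le W^{29}/\varepsilon$,
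$$\mathcal L_j(U^*)\le W^{30}\eta/\varepsilon+4W^{56}\Theta/(B\varepsilon).$$
If instead $\alpha_i>B\varepsilon/2$, this inequality holds for every candidate, because $\mathcal L_j\le W^{56}$. Take expectations, sum over $j$, and use $B=2^W\ge4N_0W^{88}$. ∎

### E. Lower Regret Bound

**Lemma 8.** *Under the restrictions on $S,A,D,d$ in Theorem 3, there is an affine 1-Lipschitz map $F$ on $\mathbb R^d$ with the following property. For every agent, some parameter path of variation at most $V$ gives, in the limit (5),*
$$\Delta\ge\frac{1-o(1)}{1350}\,(dDV/3)^{1/3}T^{2/3}.$$
*The $o(1)$ is uniform over agents. All models on the path have diameter at most $D$ and at most two successors per pair.*

*Proof.* Put $H=D/3$. Arrange $S-1$ states as a binary tree filled level by level, and call the last state the *goal*. The goal pays reward 1 and returns to the root with probability $1/H$ under every action, staying put otherwise. All other rewards are zero.

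In the tree, actions 1 and 2 move to the corresponding child, or to the root if that child is missing. Let $j_0$ be the depth of the second-to-last level, which has at least $S/4$ nodes. Among the remaining actions at this level, designate $d+1\le SA/12$ *trial pairs*, numbered $0,\dots,d$. All other actions move to the root.

Trial pair $i$ reaches the goal with probability $1/H+b_i$, and stays put otherwise. Take $b_0=x$ and $b_i=\theta_i/(2D)$ for $i\ge1$, where
$$\tau=\lceil(dH)^{1/3}(T/V)^{2/3}\rceil,\qquad x=\frac1{30}\sqrt{\frac d{\tau H}} .$$
This defines $F$, which may depend on $T,V$ and may be revealed to the agent. Under (5), $\tau\to\infty$ and $T/\tau\to\infty$, so we may assume $2xH\le1/9$.

In each block of $\tau$ steps, we use either the *null* model $b_1=\dots=b_d=0$, or the *alternative* $i$, in which $b_i$ is raised to $2x$. The diameter is at most $3H$. The parameter variation is at most $6DxT/\tau\le V$.

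Put $g_0=H/(2H+j_0)\in[1/3,1/2]$. Let $h$ and $f$ both equal $g_0\min(j,j_0)$ at depth $j$. At the goal, set $h=g_0(j_0+H)$ and $f=-g_0H$. Both have span at most $H$. Direct substitution gives
$$r+\nabla h\le g_0+g_0H\sum_ib_i\mathbf 1\{\text{pair }i\},\qquad \mathbf 1\{\text{trial pair}\}+\nabla f\le g_0 .$$
Let $N_i$ count the uses of pair $i$ in a block. By (P4),
$$\mathbb E[\text{reward}]\le g_0\tau+g_0H\sum_ib_i\mathbb EN_i+H,\qquad\sum_i\mathbb EN_i\le g_0\tau+H.\tag{16}$$
On the other hand, repeatedly using a trial pair with increment $b\le2x$ has gain
$$\frac H{H+j_0+H/(1+bH)}\ge g_0+0.9\,g_0^2Hb .\tag{17}$$

Choose the models of the blocks successively. With the earlier choices fixed, consider the law of the history when the current block is null.

- If $\sum_{i\ge1}\mathbb EN_i\ge g_0\tau/2$, keep the null. Then $\mathbb EN_0\le g_0\tau/2+H$. By (16) and (17), the expected reward falls short of $\tau$ times the optimal gain by at least $0.4g_0^2Hx\tau-2H$.
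- Otherwise some $i\ge1$ has $\mathbb EN_i\le g_0\tau/(2d)$, and we use alternative $i$. The relative entropy between the two laws is at most $8x^2H\,\mathbb EN_i\le2/900$. By Pinsker's inequality, under the alternative $\mathbb EN_i\le g_0\tau/2+\tau/30\le0.6g_0\tau$. By (16) and (17), the shortfall is at least $0.2g_0^2Hx\tau-2H$.

This produces a deterministic sequence. Keep the last model during any remaining steps. By Proposition 1, the benchmark earns at least the optimal gain per step, minus $D$ per block. On the remainder, the agent exceeds the optimal gain by at most $D$ in total. Hence
$$\Delta\ge\lfloor T/\tau\rfloor\Big(\frac{Hx\tau}{45}-2H-D\Big)-2D=\frac{1-o(1)}{1350}\,T\sqrt{\frac{dH}\tau},$$
which is the claimed bound. ∎
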